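# A Sharp Storage–Retraining Law for Sequential Memories with Noisy Training and Weak Cues

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how much retraining a noise-tolerant sequential memory needs, whatever its architecture and learning rule. The memory learns $P$ sequence components, each a random symbol attached to an independent Gaussian context pattern. Every presentation carries fresh noise of fixed variance $\sigma^2>0$, and recall starts from a cue of overlap $\rho\le 1/\ln P$. The learner may retrain in any adaptive order, with an average of $R$ presentations per component. It is proven that, for $R=o(\log P)$, accuracy $p$ on $q$ symbols requires $(p-1/q-o(1))P\rho^{-2}\log_2(\ln P/R)$ bits of memory, working memory included. For patterns of dimension at least $P/\rho^2$, a Hebbian detector network attains this bound within a factor $1+\sigma^2/R+o(1)$. Simultaneous training needs only $\Theta(P/\rho^2)$ bits of final storage. Sequential training therefore reaches that order if and only if $R=\Omega(\log P)$. In this setting, no memory is both efficient in storage and capacity independent.**

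## I. Introduction

A memory that serves over a lifetime faces three demands. It must accept new material without relearning all of the old, it must respond to degraded cues, and it must use storage economically. Distributed networks tolerate noise and share their weights among many items, but new training disturbs what they already hold [16]. Networks that give each item its own unit, such as those of adaptive resonance theory [8], avoid the disturbance by giving up the sharing.

Wang and Yuwono [20] turned this conflict into something that can be measured. In their sequential learning procedure, the old sequences are checked whenever a new one has been acquired, and those that fail are retrained. The cost of learning is the amount of retraining. In simulations of their anticipation model, the cost per sequence did not grow with the size of the memory, a property they named *capacity independence*. They argued that distributedness is traded against interference, and asked whether an affordable general remedy exists for multilayer perceptrons. Behind both points lies one question: can any memory be capacity independent while keeping the noise tolerance and economy of a distributed code?

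Several later lines of work bear on this question. The theory of bounded synapses [1], [14], [2] describes forgetting under local learning rules, with each pattern shown once. Chen *et al.* [9] proved memory lower bounds for continual learning. Their bound for unrestricted learners concerns one pass, and their bound for several passes restricts the form of the output. Brown *et al.* [6] and Feldman *et al.* [12] bounded the information that a trained classifier must hold to recognize weakly correlated copies of its examples, and one-pass space bounds for related tasks appear in [7]. For exact keys and error-free recall without retraining, incremental storage costs $\Theta(\log\log P)$ bits per key [13]. That overhead disappears if a small constant error is allowed, because a hash table then suffices.

The closest results in technique concern the coin problem. Braverman *et al.* [5] showed that finding the majority of $n$ random bits in one pass takes $\Omega(\log n)$ bits of memory. This was extended in [4] to $\Omega(\log n/k)$ bits for $k$ passes in a common order, with a direct sum theorem for up to $n^c$ streams, where $c$ is a small constant. A retraining procedure, however, chooses its order adaptively, and an arbitrary memory is under no obligation to compute a majority.

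In this paper we answer the question for independent Gaussian patterns, noisy presentations, and cues of overlap $\rho\le1/\ln P$. Suppose that $P$ components over $q$ symbols are to be recalled with accuracy $p$, using $R$ presentations per component. If $R\to\infty$, $R=o(\log P)$, and the patterns have dimension at least $P/\rho^2$, then the least possible memory is

$$\Big(p-\frac1q+o(1)\Big)\frac{P}{\rho^2}\,\log_2\frac{\ln P}{R}\quad\text{bits}.\tag{1}$$

For bounded $R$ the same expression holds within a constant factor. Hence a capacity-independent learner needs a factor of order $\log\log P$ more memory than simultaneous training leaves behind. Removing that factor takes order $\log P$ presentations per component. The lower bound covers multilayer perceptrons of any depth, replay buffers, and growing architectures, provided that all stored bits are counted.

Section II defines the model. Section III proves the lower bound, and Section IV gives a network that attains it. Section V treats a single threshold unit, for which no assumption on the cues is needed. Section VI discusses the results and their limits.

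## II. A General Model of Sequential Memory

### A. Terminology

Sequences are formed over a set $\Gamma$ of $q\ge2$ symbols. A *component* of a sequence is a symbol together with its *context pattern*, the activity vector from which the symbol is to be anticipated. We number the components of all sequences consecutively by $\mu=1,\dots,P$, with $P\ge100$. Their division into sequences will play no role.

Let $\gamma$ denote the standard Gaussian law. The symbols $y_\mu$ are uniform on $\Gamma$, the patterns $X_\mu\in\mathbb R^N$ have law $\gamma$, and all of them are independent.

A *presentation* of component $\mu$ delivers $y_\mu$ and a noisy copy $X_\mu+\sigma\xi$, where $\xi\sim\gamma$ is drawn afresh each time. The noise level $\sigma>0$ is fixed but may be arbitrarily small. A *cue* of overlap $\rho>0$ is a vector $\rho X_\mu+\sqrt{1-\rho^2}\,\xi$, again with fresh $\xi$. The cue comes without an identifier or a position, as when a sequence is picked up in the middle. The *accuracy* of a memory is the probability that it answers $y_\mu$ to a cue for a uniformly chosen $\mu$.

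### B. Basic Learner Description

A learner with $S$ bits has at most $2^S$ states. Its state holds everything that is carried from one presentation to the next, including weights, auxiliary variables, and buffers. Training lasts $T=RP$ steps, where $R$ is a positive integer. Step $t$ has two parts.

1) The state determines a component $\mu_t$. This component is presented, with noise $\xi_t$, and the learner moves to a new state.
2) The learner may order a *check*. Its state lists distinct components, each with a pass/fail test of a fresh noisy copy and its symbol. The tests run in order until one fails. The learner is told which one failed, if any, and moves to a new state.

The final state and the cue then determine the answer. Updates, tests, and answers are arbitrary measurable maps, which may depend on $t$ and use fresh randomness. Fixed wiring is not charged. Neither is random wiring, since it can be fixed at its best value.

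Checks are free, as in the procedure of [20], where only retraining is counted. A family of learners is *capacity independent* if $R$ stays bounded as $P$ grows. We put

$$\Lambda=\frac{\ln P}{R}.$$

With $q$, $\sigma$, and the target accuracy $p$ fixed, $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly in the other parameters. Note that $P\ge e^\Lambda$.

Relative entropy, written $\mathrm{KL}$, is measured in nats. Besides its chain rule and convexity, we use two known facts.

(F1) *Talagrand's inequality* [19]. A vector $X$ of law $\nu$ can be coupled with $B\sim\gamma$ so that $E|X-B|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, $|EX|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

(F2) *Stein's identity* [18]. If $U,V$ are jointly Gaussian, $EV=0$, and $\psi$ is bounded with a bounded derivative, then $E[\psi(U)V]=\mathrm{Cov}(U,V)\,E\psi'(U)$.

## III. The Limit of Incremental Learning

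*Theorem 1:* Fix $q\ge2$, $\sigma>0$, and $p>1/q$. In any dimension $N$, a learner of Section II that has accuracy at least $p$ at an overlap $\rho\le1/\ln P$ satisfies

$$S\ge\Big(p-\frac1q-o(1)\Big)\frac{P}{\rho^2}\log_2\Lambda .$$

The proof has three stages. We first show that a small memory cannot follow the sum of a stream of vectors. We then deduce that a small learner cannot find a direction shared by many patterns, however it retrains. Finally, we show that economical recall from weak cues always produces such a direction.

### A. Summation with Limited Memory

A *driven chain* of length $n$ and size $H$ consists of vectors $\xi_1,\dots,\xi_n$ and variables $Z_0,\dots,Z_n$, where each $Z_i$ has at most $e^H$ values. Write $F_i=(Z_0,\xi_1,Z_1,\dots,\xi_i,Z_i)$. We require that $\xi_i\sim\gamma$ be independent of $F_{i-1}$, and that $Z_i$ be computed from $Z_{i-1}$, $\xi_i$, and fresh randomness.

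The next lemma is a dimension-free form of the coin bound that survives conditioning on a rare event. The idea of charging the memory separately for each time lag comes from [5].

*Lemma 1:* Let $n\ge2$. Let a vector $v$ with $|v|\le1$, and an event $\mathcal E$ of probability $e^{-D}$, be computed from $Z_n$ and fresh randomness. Then

$$E\Big[\Big\langle v,\sum_{i=1}^n\xi_i\Big\rangle\,\Big|\,\mathcal E\Big]\le\sqrt{2nD}+\sqrt{\frac{8n(H+D)}{\lfloor\log_2n\rfloor}}.\tag{2}$$

*Proof:* Expectations in this proof are conditional on $\mathcal E$. Define the martingale $W_i=E[v\mid F_i]$. It is a function of $Z_i$, because the original law of $(v,1_{\mathcal E})$ given $F_i$ depends only on $Z_i$. In $F$, $W$, and $Z$, read an index below $0$ as $0$ and an index above $n$ as $n$.

Let $d_i=E[\xi_i\mid F_{i-1}]$. The conditioned law has relative entropy $D$ with respect to the original law. The chain rule and (F1) give $\sum_iE|d_i|^2\le2D$, so $\sum_iE|d_i|\le\sqrt{2nD}$. Let $\Delta$ be the left side of (2) minus $\sqrt{2nD}$. We may assume $\Delta>0$.

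Let $\ell$ be one of the $\lfloor\log_2n\rfloor$ numbers $1,2,4,\dots$ that satisfy $2\ell\le n$. For $1\le t\le2n$, put

$$U_{t\ell}=W_t-W_{t-2\ell},\qquad \mathcal B_{t\ell}=(t-2\ell,\,t-\ell]\cap[1,n],\qquad G_{t\ell}=\sum_{i\in\mathcal B_{t\ell}}\xi_i .$$

For $i\in\mathcal B_{t\ell}$ we have

$$E\langle U_{t\ell},\xi_i\rangle=E\langle v,\xi_i\rangle-E\langle W_{t-2\ell},d_i\rangle\ge E\langle v,\xi_i\rangle-E|d_i|.$$

Each $i$ lies in $\mathcal B_{t\ell}$ for exactly $\ell$ values of $t$. Hence

$$\ell\Delta\le\sum_tE\langle U_{t\ell},G_{t\ell}\rangle.\tag{3}$$

Let $I_{t\ell}$ be the expected relative entropy, with respect to the standard Gaussian, of the law of $(\xi_i)_{i\in\mathcal B_{t\ell}}$ given $\mathcal E$, $F_{t-2\ell}$, and $Z_t$. By (F1), the corresponding conditional mean of $G_{t\ell}$ has mean square at most $2\ell I_{t\ell}$. The vector $U_{t\ell}$ is a function of $(F_{t-2\ell},Z_t)$. Since martingale increments are orthogonal, $\sum_tE|U_{t\ell}|^2\le2\ell$. Applying the Cauchy–Schwarz inequality to (3), we obtain

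$$\Delta^2\le4\sum_tI_{t\ell}.\tag{4}$$

Now fix $t$. The law of the chain given $\mathcal E$ and $Z_t$ has expected relative entropy at most $D+H$ with respect to the original law. The intervals $\mathcal B_{t\ell}$ are disjoint for different $\ell$, and $F_{t-2\ell}$ is the history preceding $\mathcal B_{t\ell}$. The chain rule therefore gives $\sum_\ell I_{t\ell}\le D+H$. Summing (4) over $\ell$ yields $\lfloor\log_2n\rfloor\Delta^2\le8n(H+D)$. Q.E.D.

### B. From Retraining to a Single Pass

A learner sees the same pattern many times, so its inputs do not drive a chain in the above sense. Its noise vectors do. Moreover, the learner cannot distinguish a shift of a pattern from a common shift of the noise in all copies of that pattern. This lets us move correlations from the patterns to the noise.

*Lemma 2:* Let a vector $v$ with $|v|\le1$ and numbers $c_\mu\in[-1,1]$ be computed from the learner's successive states, the symbols, and fresh randomness. Let $\psi$ be as in (F2), and put $a_\mu=c_\mu\psi(\langle v,X_\mu\rangle)$. Then

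$$\sigma E\sum_\mu\Big[a_\mu\langle v,X_\mu\rangle-c_\mu|v|^2\psi'(\langle v,X_\mu\rangle)\Big]=E\sum_ta_{\mu_t}\langle v,\xi_t\rangle+E\sum_\mu a_\mu\langle v,\eta_\mu\rangle.\tag{5}$$

Here the random vectors $\eta_\mu$ are orthogonal in $L^2$ given the patterns and symbols, and

$$\sum_\mu E|\eta_\mu|^2\le2T\ln(P+1).\tag{6}$$

They vanish if the learner makes no checks.

*Proof:* For every $t$ and $\mu$, prepare a copy $X_\mu+\sigma\xi_{t\mu}$ for presentation and a copy $X_\mu+\sigma\zeta_{t\mu}$ for checking, whether or not they are used. Let $\mathcal Y$ consist of all copies, the symbols, and all auxiliary randomness. Then $\mathcal Y$ determines $v$ and $c_\mu$. The Gaussian vector

$$V_\mu=X_\mu-\sigma^{-1}\sum_t(\xi_{t\mu}+\zeta_{t\mu})$$

is uncorrelated with every copy, and so is independent of $\mathcal Y$. Given $\mathcal Y$, the pair $(X_\mu,V_\mu)$ is Gaussian with cross-covariance equal to the identity. By (F2),

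$$E[a_\mu\langle v,V_\mu\rangle]=E[c_\mu|v|^2\psi'(\langle v,X_\mu\rangle)].$$

Thus the left side of (5) equals $E\sum_{t,\mu}a_\mu\langle v,\xi_{t\mu}+\zeta_{t\mu}\rangle$. The decision to use a copy is independent of its noise, and unused noise affects nothing, so unused copies contribute zero. The used vectors $\xi_{t\mu}$ give the first term on the right of (5).

Consider next a test that is carried out, with noise $\zeta$ and outcome $O$. Let $\mathcal G$ consist of the patterns, the symbols, and all earlier states and outcomes. Later events depend on $\zeta$ only through $O$. We may therefore replace $\zeta$ by $\eta=E[\zeta\mid\mathcal G,O]$. Set $\eta=0$ for tests that are not carried out. Taken in temporal order, these vectors are martingale differences.

By (F1), $E|\eta|^2\le2I(\zeta;O\mid\mathcal G)$, which is at most twice the conditional entropy of $O$ given $\mathcal G$. A check has at most $P+1$ possible results, so these entropies sum to at most $\ln(P+1)$ over one check. Let $\eta_\mu$ be the sum of the vectors $\eta$ over the tests of component $\mu$. Since $\mathcal G$ determines which component is tested, orthogonality of martingale differences gives the remaining claims. Q.E.D.

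From now on, let the *extended state* $Z_t$ be the learner's state after step $t$, together with the number of presentations of each component so far. It determines $t$. It has at most $2^S\binom{T+P}{P}\le e^H$ values, where

$$H=(S+T+P)\ln2.$$

Fix $0<\varepsilon<1$. Call a component *light* if it is presented at most $R/\varepsilon$ times in all. At most $\varepsilon P$ components fail to be light. Put $L=\ln P$, or $L=1$ if the learner makes no checks. The letter $C$ denotes absolute constants.

*Lemma 3:* Let a unit vector $v$ be computed from $Z_T$, the symbols, and fresh randomness. For $\kappa\ge8$ and an independent uniform $\mu$,

$$\Pr[\mu\text{ is light},\ \langle v,X_\mu\rangle\ge\kappa]\le\frac4{\sqrt P}+2e^{-\kappa/2}+\frac{CR}{\varepsilon\sigma^2\kappa^2}\Big(\frac{H}{P\ln P}+L\Big).\tag{7}$$

*Proof:* Use Lemma 2 with $\psi(u)=1/(1+e^{\kappa-u})$, and let $c_\mu$ indicate that $\mu$ is light. Put $A=E\sum_\mu a_\mu$. Since $\psi(u)\ge1/2$ for $u\ge\kappa$, the probability in (7) is at most $2A/P$. We may thus assume that $A\ge2\sqrt P$ and $A\ge Pe^{-\kappa/2}$.

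For all $u$ we have $\psi'(u)\le\psi(u)$ and $(\kappa/2-u)\psi(u)\le e^{-\kappa/2}$. The left side of (5) is therefore at least

$$\sigma\big[(\kappa/2-1)A-Pe^{-\kappa/2}\big]\ge\sigma\kappa A/4.$$

By (6), the last term of (5) is at most $\sqrt{2AT\ln(P+1)}$, and it is zero without checks.

To bound the remaining term, form a random set $\mathcal A$ by including each $\mu$ independently with probability $a_\mu$. The term equals $E\sum_{t:\mu_t\in\mathcal A}\langle v,\xi_t\rangle$. Condition on all patterns and symbols, and fix a set $\mathcal A_0$ for which $\mathcal E=\{\mathcal A=\mathcal A_0\}$ has positive probability $e^{-D}$. Call step $t$ *marked* if $\mu_t\in\mathcal A_0$. This is decided by $Z_{t-1}$. Let

$$n=\big\lceil|\mathcal A_0|R/\varepsilon+\sqrt P\,\big\rceil.$$

We build a driven chain of length $n$ and size $H$, starting from $Z_0$. At its $i$th transition, draw $\xi_i'\sim\gamma$ and run the learner through its next marked step, using $\xi'_i$ as the presentation noise of that step. If no marked step remains, run to the end and leave $\xi'_i$ unused. All other noise serves as fresh randomness. The new value of the chain is the extended state reached. Both $v$ and $\mathcal E$ are computed from the last value by finishing the run.

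On $\mathcal E$ every member of $\mathcal A_0$ is light, so there are at most $n$ marked steps. Unused vectors $\xi_i'$ contribute zero in expectation. Hence (2) bounds $E[\sum_{t\text{ marked}}\langle v,\xi_t\rangle\mid\mathcal E]$.

Now average over $\mathcal A_0$, the patterns, and the symbols. The mean of $D$ is a conditional entropy of $\mathcal A$, and is at most $P\ln2\le\min(P,H)$. The mean of $n$ is at most $2AR/\varepsilon$. Also $\lfloor\log_2n\rfloor\ge\frac12\ln P$, because $P\ge100$. By the Cauchy–Schwarz inequality, (5) gives

$$\frac{\sigma\kappa A}{4}\le\sqrt{\frac{2AR}{\varepsilon}}\Big(\sqrt{2P}+\sqrt{\frac{32H}{\ln P}}\Big)+\sqrt{2ARP\ln(P+1)},$$

where the last term is absent without checks. Solving for $A$ proves (7). Q.E.D.

### C. Recall from Weak Cues

We now show that the final state describes each cue, in effect, as a shifted Gaussian. Approximation by mixtures of Gaussian shifts is a theme of Eldan [11]. The elementary form needed here is proven in the Appendix.

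*Proof of Theorem 1:* Let $\omega$ consist of $Z_T$ and the symbols, and put $b=\rho^2H/P$. The patterns are independent of one another and of the symbols, so $\sum_\mu I(X_\mu;\omega)\le H$. Choose $\mu$ uniformly. Given $(\omega,\mu)$, use (F1) to couple $X_\mu$ with $B\sim\gamma$, and define the shift $\theta=\rho(X_\mu-B)$. Then

$$E|\theta|^2\le2b,$$

and the cue equals $\theta+\rho B+\sqrt{1-\rho^2}\,\xi$.

Let $f_s(x)$ be the probability that the final state answers $s$ to the cue $x$. Put $\Phi_s(\theta)=\int f_s(\theta+z)\,d\gamma(z)$, so that $\sum_s\Phi_s=1$. Lemma A of the Appendix, applied for each $(\omega,\mu)$, gives

$$p\le E\,\Phi_{y_\mu}(\theta)+3\rho\sqrt{2b}.\tag{8}$$

Fix $r>0$. Call $(\mu,\theta)$ *good* if $\mu$ is light and $|\theta|\le r$. The probability of not being good is at most $\varepsilon+2b/r^2$. Using $\omega$ and fresh randomness, draw $(\mu',\theta')$ from the conditional law of $(\mu,\theta)$. Define

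$$\pi(\omega)=\Pr[\text{both pairs are good},\ \langle\theta,\theta'\rangle>\varepsilon^2\mid\omega],\qquad\bar\pi=E\pi(\omega).$$

We claim that good pairs are recalled at about the chance level when $\bar\pi$ is small. The density of $N(\theta,I)$ with respect to $\gamma$ is $e^{\langle\theta,z\rangle-|\theta|^2/2}$. Let $\phi_\theta(z)$ be this density, set to zero where $\langle\theta,z\rangle>|\theta|^2+|\theta|/\varepsilon$. For $|\theta|\le r$,

$$1-\varepsilon^2\le\int\phi_\theta\,d\gamma\le1,\qquad\int\phi_\theta\phi_{\theta'}\,d\gamma\le e^{\langle\theta,\theta'\rangle},\qquad\phi_\theta\le K:=e^{r^2/2+r/\varepsilon}.$$

Let $\chi_s$ indicate that $(\mu,\theta)$ is good and $y_\mu=s$. Put $m_s=E[\chi_s\mid\omega]$ and $g_s(z)=E[\chi_s\phi_\theta(z)\mid\omega]$. The variance of $g_s$ under $\gamma$ is the conditional mean of $\chi_s\chi_s'\,\mathrm{Cov}_\gamma(\phi_\theta,\phi_{\theta'})$. For good pairs with $\langle\theta,\theta'\rangle\le\varepsilon^2$, the covariance is at most $e^{\varepsilon^2}-(1-\varepsilon^2)^2\le4\varepsilon^2$. For other good pairs it is at most $K$. Hence $\mathrm{Var}_\gamma(g_s)\le4\varepsilon^2+K\pi(\omega)$, and

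$$E[\chi_s\Phi_s(\theta)\mid\omega]\le\int f_sg_s\,d\gamma+\varepsilon^2m_s\le\big(\Phi_s(0)+\varepsilon^2\big)m_s+2\varepsilon+\sqrt{K\pi(\omega)}.$$

The sum $\sum_s\Phi_s(0)m_s$ is at most the largest relative frequency of a symbol, whose mean is at most $1/q+P^{-1/2}$. Summing over $s$ and using (8), we get

$$p\le\frac1q+\frac1{\sqrt P}+(2q+2)\varepsilon+\frac{2b}{r^2}+3\rho\sqrt{2b}+q\sqrt{K\bar\pi}.\tag{9}$$

It remains to bound $\bar\pi$. Let $v=\theta'/|\theta'|$, or a fixed unit vector if $\theta'=0$, and let $\kappa=\varepsilon^2/(2r\rho)$. On the event defining $\pi$, the component $\mu$ is light and $\langle v,X_\mu\rangle>\langle v,B\rangle+2\kappa$. Given $\omega$, the vectors $v$ and $B$ are independent, so $\langle v,B\rangle$ is standard normal. It falls below $-\kappa$ with probability at most $e^{-\kappa^2/2}$. If $\kappa\ge8$, Lemma 3 yields

$$\bar\pi\le\frac4{\sqrt P}+3e^{-\kappa/2}+\frac{Cr^2R}{\varepsilon^5\sigma^2}\Big(\frac b{\ln P}+\rho^2L\Big).\tag{10}$$

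Now let $\Lambda\to\infty$ with $\varepsilon$ fixed. Since $\rho\le1/\ln P$, we have $b=\rho^2S\ln2/P+o(1)$. We may assume $S\le P\rho^{-2}\log_2\Lambda$, so that $b\le\ln\Lambda+o(1)$. Choose $r^2=2(1-\varepsilon)\ln\Lambda$. Then $K=\Lambda^{1-\varepsilon+o(1)}$ and $\kappa\ge\varepsilon^2\Lambda/(2r)$. By (10), $\bar\pi=O(\ln^2\Lambda/\Lambda)$, so $K\bar\pi\to0$. Thus (9) becomes

$$p-\frac1q\le(2q+2)\varepsilon+\frac{b}{(1-\varepsilon)\ln\Lambda}+o(1).$$

Since $\varepsilon$ is arbitrary, the theorem follows. Q.E.D.

*Remark 1:* The obstruction also appears at overlaps that do not shrink with $P$. Fix $q,\sigma,p$ and any constants $b_0$ and $R$. There are $\rho_0>0$ and $P_0$ such that, for $\rho\le\rho_0$ and $P\ge P_0$, no learner *without free checks* attains accuracy $p$ with $S\le b_0P/\rho^2$.

To see this, note that (9) and (10) used only $\rho\le1/2$ and $\kappa\ge8$. Now $L=1$, and $b\le b_0+1$ for small $\rho$. Choose constants $\varepsilon$ and $r$ with $(2q+2)\varepsilon+2(b_0+1)/r^2\le(p-1/q)/2$. Then $K$ is a constant, and the other error terms in (9) tend to zero as $\rho\to0$ and $P\to\infty$, at any relative speed.

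*Remark 2:* The theorem asks for recall only at the end of training, and lets the learner request any component at any time. It therefore applies in particular to learners that receive the sequences one by one and must recall them throughout.

## IV. A Network That Attains the Limit

### A. Network Architecture

The network has one layer of threshold detectors. One symbol is designated as the default. Each detector is linked to a nondefault symbol and is responsible for certain components with that symbol, called its *members*. The network answers with the symbol of any detector that fires, and with the default if none fires.

A detector of *width* $k$ looks at $k$ disjoint pools of $J$ input coordinates each. During training, a counter for each coordinate adds up its presented values, one from every member. Before being added, a value is clipped to $[-P,P]$ and rounded to the nearest multiple of $P^{-2}$, so a counter needs $O(\log P)$ bits. The largest counter in a pool wins, with ties broken by position.

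Only the winners are kept, at a cost of $\log_2J$ bits per pool. The detector's *response* to a cue is $k^{-1/2}$ times the sum of the cue over the winners. Keeping only the index of a maximum is a known method of low-rate compression [17].

Let $e_J$ be the expected maximum of $J$ independent standard normal variables, minus $2J/P$.

*Lemma 4:* Condition on the symbols, and let $P$ be sufficiently large in terms of $\sigma$. Consider a detector of width $k$ with $n\ge1$ members. Its response to the cue of a nonmember is standard normal. Its response to the cue of a member has variance at most $1+\rho^2J$ and mean at least

$$\rho\,e_J\sqrt{\frac{k}{n(1+\sigma^2)}}.\tag{11}$$

*Proof:* The winners are independent of a nonmember's cue, which proves the first claim.

For a member $\mu$, the pools contribute independently. Consider one pool, with winner $i^*$. Since $EX_{\mu i^*}^2\le J$, its contribution has variance at most $1+\rho^2J$. Let $\Sigma_i$ be the exact sum of the values presented at coordinate $i$. These sums are independent, with law $N(0,n(1+\sigma^2))$. Each counter differs from its exact sum by at most $1/P$ in expectation, so

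$$E\Sigma_{i^*}\ge E\max_i\Sigma_i-2J/P\ge e_J\sqrt{n(1+\sigma^2)}.$$

Given its presented value, a pattern coordinate has mean equal to that value divided by $1+\sigma^2$. By symmetry among the members, $EX_{\mu i^*}=E\Sigma_{i^*}/(n(1+\sigma^2))$. This gives (11). Q.E.D.

### B. Formal Description

The network is designed for a known $P$, and in this subsection $R\ge1$ may be real. Set

$$J=\lceil\ln\Lambda\rceil,\qquad m=\lceil J\Lambda\rceil,\qquad h=\sqrt{2\ln m}.$$

Let $d$ be the largest positive integer with $8\cdot2^{d/2}\le R$, or zero if there is none. In either case $R/12\le2^{d/2}\le R$.

For $j=0,\dots,d$, cut the list of components into consecutive *level-$j$ blocks* of length $n_j=2^{d-j}\lceil P/(m2^d)\rceil$. A block is stored by $q-1$ detectors, one for each nondefault symbol. The members of each are the components of the block with that symbol. At level $j$ a detector has width $k_j=\lceil2^{-j/2}k\rceil$ and threshold $2^{j/4}h$, where

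$$k=(1+P^{-1/4})\,\frac{n_0}{q}\cdot\frac{(1+\sigma^2)(h+\sqrt h)^2}{\rho^2e_J^2}.\tag{12}$$

There is a single working store, holding counters for $k_d$ pools per nondefault symbol. Training proceeds in rounds, following the binary merging schedule of Bentley and Saxe [3]. Round $t$ has three parts.

1) Component $t$ is presented and, unless its symbol is the default, added to the working store. The current winners in that store act as level-$d$ detectors for the unfinished block.
2) If $t$ completes a level-$d$ block, these winners are saved and the counters are cleared.
3) If $t$ also completes a longer block, take the longest one, at level $j<d$. Its detectors are trained by $\lceil k_j/k_d\rceil$ sweeps through the block. Each sweep uses the working store to find the winners of up to $k_d$ further pools. The detectors of the shorter blocks inside it are then released, and the counters are cleared.

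At the end of a round, the components seen so far are partitioned into at most $m$ level-$0$ blocks, at most one block of each other level, and the unfinished block.

### C. Performance

*Theorem 2:* Let $\rho\le1/\ln P$ and $N\ge P/\rho^2$. There is an incremental learner, using no checks, with

$$S\le\Big(1+\frac{\sigma^2}R\Big)\Big(1-\frac1q+o(1)\Big)\frac P{\rho^2}\log_2\Lambda .$$

After every round $t$ it has used at most $Rt$ presentations, and it recalls each of the first $t$ components with probability $1-o(1)$.

*Proof:* We first prove the statement for the network above, with $1+\sigma^2$ in place of $1+\sigma^2/R$.

A component is retrained in at most one block of each level $j<d$. It is therefore presented once if $d=0$, and otherwise at most

$$1+\sum_{j<d}\lceil2^{(d-j)/2}\rceil\le8\cdot2^{d/2}\le R$$

times.

Next we examine recall. For large $\Lambda$, both $m$ and $2^d$ are at most $\ln^2P$. Thus $n_d\ge P/\ln^4P$ and $n_0=(1+o(1))P/m$. By Hoeffding's inequality, with probability $1-o(1)$ every block of every level $j$ contains each symbol at most $(1+P^{-1/4})n_j/q$ times.

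On this event, (11) and (12) show that a member's mean response at level $j$ is at least $2^{j/4}(h+\sqrt h)$. The variance is at most $2$. By Chebyshev's inequality, the correct detector fails to fire with probability at most $2/h$. The probability that some other detector fires is at most

$$q\,\frac{(m+1)e^{-h^2/2}}{h}+2q\sum_{j\ge1}e^{-2^{j/2}h^2/2}=o(1).$$

Now we count bits. Since $e_J^2=(2+o(1))\ln J$, the level-$0$ detectors occupy at most

$$(q-1)m\lceil k_0\log_2J\rceil=(1+\sigma^2)\Big(1-\frac1q+o(1)\Big)\frac P{\rho^2}\log_2m$$

bits, and $\log_2m=(1+o(1))\log_2\Lambda$. The other levels need $O(k\log J)$ bits. The working store needs $O(k_dJ\log P)=O(kJ\Lambda)=O(km)$ bits. Both amounts are $o(km\log J)$. The network reads $k_0J=o(P/\rho^2)$ input coordinates, so the dimension is sufficient.

Finally, let $u=\min(R,\lfloor\ln\Lambda\rfloor)$. Run the construction with budget $R/u$, but repeat each presentation $u$ times and let the counters accumulate the averages. The noise variance becomes $\sigma^2/u\le\sigma^2/R+o(1)$, while the bounds on rounding error and counter size still hold. The parameter $\Lambda$ becomes $u\Lambda$, whose logarithm is $(1+o(1))\log\Lambda$. Q.E.D.

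*Corollary 1:* Fix $1/q<p<1$, and let $P\to\infty$ with $\rho\le1/\ln P$ and $N\ge P/\rho^2$. Let $S^*$ be the least memory with which accuracy $p$ can be attained.

1) If $R\to\infty$ and $R=o(\log P)$, then $S^*$ is given by (1).
2) If $R$ is bounded, then $S^*=\Theta(P\rho^{-2}\log\log P)$.
3) $S^*=O(P/\rho^2)$ if and only if $R=\Omega(\log P)$.

*Proof:* Store only the first $\lceil\lambda m\rceil$ level-$0$ blocks. Each remaining component receives the default answer with probability $1-o(1)$, so the accuracy is at least $1/q+\lambda(1-1/q)-o(1)$. Taking $\lambda=(p-1/q)/(1-1/q)+o(1)$ replaces $1-1/q$ by $p-1/q$ in Theorem 2. Together with Theorem 1, this proves 1) and 2).

If $R=\Omega(\log P)$, use a smaller budget for which $\Lambda$ is bounded but large enough to give accuracy $p$. Otherwise $\Lambda\to\infty$ along a subsequence, and Theorem 1 applies. This proves 3). Q.E.D.

*Remark 3:* In simultaneous training all the data are at hand, and only the finished network is charged. Then $\Theta(P/\rho^2)$ bits are necessary and sufficient, even with one presentation per component. For sufficiency, take $d=0$, let $m$ and $J$ be large constants, and discard the counters at the end. For necessity, derive (8) without the presentation counts, so that $b=\rho^2S\ln2/P$. Since $\Phi_s$ is 1-Lipschitz, it gives $p\le1/q+P^{-1/2}+(1+3\rho)\sqrt{2b}$. This is the familiar price of a weak cue [12]. The additional factor $\log_2\Lambda$ in (1) is due to sequential training alone.

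## V. Retraining of a Single Threshold Unit

Wang and Yuwono expected perceptron-like rules for Hopfield memories, such as that of Diederich and Opper [10], to suffer from interference. These rules aim to give every pattern a positive stability. For that aim, Lemmas 1 and 2 give a bound at every load, with no reference to cues.

*Theorem 3:* Let $\Gamma=\{-1,1\}$. Suppose that the final state of a learner of Section II determines a weight vector $w$ with $|w|\le1$. Its mean stability $\bar\kappa=P^{-1}E\sum_\mu y_\mu\langle w,X_\mu\rangle$ satisfies

$$\sigma\bar\kappa\le\sqrt{\frac{6RS}{P\lfloor\log_2P\rfloor}}+\sqrt{\frac{2R\ln(P+1)}P}.$$

*Proof:* Apply Lemma 2 with $v=w$, $\psi\equiv1$, and $c_\mu=y_\mu$. The left side of (5) is $\sigma P\bar\kappa$. Given the patterns and symbols, the learner's states form a chain of length $T$ and size $S\ln2$, driven by the vectors $y_{\mu_t}\xi_t$. By Lemma 1 with $D=0$, the first term on the right is at most $\sqrt{6TS/\lfloor\log_2P\rfloor}$. By orthogonality and (6), the second is at most $\sqrt{2T\ln(P+1)}$. Dividing by $P$ gives the claim. Q.E.D.

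*Remark 4:* Let $P=\alpha N$ with $\alpha$ fixed, and allow a bounded number of bits per weight, auxiliary variables included. Under noisy presentations, any fixed positive mean stability then requires $R=\Omega(\log N)$, whether or not the rule is local.

This order is attained when $\alpha$ is small enough. Train one detector with $J=2$ on the signed patterns $y_\mu X_\mu$. By (11) with $\rho=1$, a width $k=O(P)$ gives the desired mean stability. With $R$ sweeps, it takes $k+O(\lceil k/R\rceil\log P)$ bits.

## VI. Discussion

For weak cues, the results give a quantitative form to the trade-off between distributedness and interference proposed in [20]. A memory divided into $m$ detectors per symbol pays a factor $\log m$ in storage, because each detector must stand out against the others. In return, only one part in $m$ needs counters of high precision at any moment, and retraining lets those counters be reused. The counters become affordable when $mR$ is about $\log P$. Theorem 1 shows that no other design does better to leading order.

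Two consequences follow. First, within this model there is no general remedy that makes a network both economical and capacity independent. Second, the price of capacity independence is modest. Slightly more than $\log P$ detectors per symbol remove the need for retraining, at a storage overhead of order $\log\log P$, and a separate unit for every item is unnecessary. The network that attains the bound pairs a small, precise, reusable store with a large coarse one, which recalls the complementary learning systems of McClelland *et al.* [15].

The assumptions have distinct roles. Noise in training turns arbitrary retraining into a single pass over independent vectors. The leading constant in Theorem 1 does not depend on $\sigma$, but the proof does not cover $\sigma=0$. Weak cues reduce an arbitrary readout to Gaussian shifts, and they make the correlation in Lemma 3 large enough to outweigh the learner's freedom in choosing $\mathcal A$. Some restriction on the cues is needed, since with exact presentations and exact cues a hash table reaches any fixed accuracy $p<1$ with $O(P)$ bits and no retraining. The anticipation model works with exact symbolic contexts, so the simulations of [20] do not conflict with Theorem 1.

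Two questions remain open. One is whether the conclusion of Remark 1 holds at every fixed overlap $\rho<1$. The other is how (1) changes for correlated patterns, where recurring subsequences supply shared directions and chunking can make use of them.

## Appendix

*Lemma A:* Let $f:\mathbb R^N\to[0,1]$ and $\rho\le1/2$. Let $B$ and $\theta$ be possibly dependent random vectors with $B\sim\gamma$, and let $\xi\sim\gamma$ be independent of the pair. Then

$$\Big|Ef\big(\theta+\rho B+\sqrt{1-\rho^2}\,\xi\big)-Ef(\theta+\xi)\Big|\le3\rho\sqrt{E|\theta|^2}.$$

*Proof:* Put $c^2=(1-\rho^2)/2$ and $g(x)=Ef(x+c\xi)$. Since $\nabla g(x)=E[\xi f(x+c\xi)]/c$, the function $g$ is $(1/c)$-Lipschitz. Let $z=\theta+c\xi'$, where $\xi'$ and $B'$ are fresh standard Gaussian vectors. The two expectations in the lemma are $Eg(z+\rho B)$ and $Eg(z+\rho B')$.

By convexity, the law of $(B,z)$ has relative entropy at most $E|\theta|^2/(2c^2)$ with respect to $\gamma\otimes N(0,c^2I)$. By the chain rule, the same bound holds for the expected relative entropy of $B$ given $z$ with respect to $\gamma$. Apply (F1) conditionally on $z$. The two expectations then differ by at most

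$$\frac\rho c\sqrt{\frac{E|\theta|^2}{c^2}}=\frac{2\rho}{1-\rho^2}\sqrt{E|\theta|^2}\le3\rho\sqrt{E|\theta|^2}.$$

Q.E.D.
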